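# Linear Bandits with Stationary, Non-mixing Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for linear bandits with dependent noise rely either on a mixing condition or on randomisation by the agent. We show that stationary noise requires neither. For any sequence of decision sets in dimension $p$ and any strictly stationary sub-Gaussian noise, a deterministic algorithm has regret $\widetilde O(p\sqrt{T/\delta})$ with probability $1-\delta$. At fixed confidence this is the optimal rate for i.i.d. noise, although the noise need not be mixing, ergodic or centred. If only the second moments are stationary, we obtain expected regret $\widetilde O(p^{3/2}\sqrt T)$, and $O(p\sqrt{T\log T})$ in polynomial time for a fixed finite decision set. Equal marginals alone allow linear regret. The main tool is a maximal inequality for stationary processes that holds over an exponentially large tree of adaptive designs.

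## 1 Introduction

In a linear bandit, an agent repeatedly selects an arm $X_t\in\mathbb R^p$ and observes $Y_t=\langle\theta^\star,X_t\rangle+\varepsilon_t$. When the noise is conditionally centred and sub-Gaussian, optimistic algorithms attain the minimax regret $\widetilde O(p\sqrt T)$ without using any randomness (Abbasi-Yadkori et al., 2011).

Abélès et al. (2025) extended this theory to noise with $|\mathbb E[\varepsilon_t\mid\varepsilon_1,\dots,\varepsilon_{t-d}]|\le\phi_d$. Their algorithm is also deterministic. Its regret is $\widetilde O(\tau p\sqrt T)$ when $\phi_d$ decays as $e^{-d/\tau}$. When $\phi_d$ decays as $d^{-r}$, their bound grows as $T^{(3+r)/(2+2r)}$, which is vacuous for $r\le1$. They also take the noise to be weakly stationary, by which they mean that its marginals agree, but their proofs use only the mixing condition. This suggests the opposite question: *what can a deterministic agent do if we keep stationarity and drop mixing?*

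One might expect the answer to be very little. Averages of a stationary process can converge arbitrarily slowly, and to a random limit. Its law may also be chosen with full knowledge of the algorithm. We show that $\sqrt T$ regret is nevertheless attainable, with changing decision sets, under either of the two usual definitions of stationarity. Under strict stationarity we recover the i.i.d. rate in both $p$ and $T$. For such noise and at fixed confidence, the factor $\tau$ above disappears and the exponent of $T$ becomes $1/2$ for every $r$. The results also cover long-memory Gaussian noise and seasonal effects with a uniformly random phase.

Our starting point is the classical idea, familiar in system identification, of probing with a signal whose spectrum is flat (see, e.g., Venkatesh and Dahleh, 1997). This handles a design fixed in advance. A bandit algorithm chooses its design from past noise, which may here determine all future noise, so neither delays nor sample splitting restore independence. A union bound over designs also fails, since each design only enjoys a Chebyshev-type tail. We prove that suitable probing signs can nevertheless be chosen for $N$ designs at a cost logarithmic in $N$. This inequality is related to restricted isometry bounds for random convolutions (Romberg and Neelamani, 2010; Krahmer et al., 2014). Ours must also handle adaptive vector weights, self-normalisation, and designs that share initial segments.

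The closest other work concerns semiparametric bandits. Krishnamurthy et al. (2018) obtain $\widetilde O(p\sqrt T)$ regret under arbitrary bounded, action-independent perturbations by randomising, and show that every deterministic algorithm fails in that model. Kirschner and Krause (2021) and Kim et al. (2025) also randomise. From the former we borrow the comparison of a greedy arm with a challenger through one signed reward. Work on dependent arms, parameters or contexts typically assumes mixing (Zadorozhnyi et al., 2019; Khaleghi, 2024; Buyukkalayci et al., 2026). Hanneke (2022) shows that stationarity suffices for asymptotic consistency under full information. We know of no earlier $\sqrt T$ bound for deterministic linear bandit algorithms under stationarity alone.

**Notation.** We write $\mathcal B$ for the closed unit ball of $\mathbb R^p$, $\|u\|_A=\sqrt{u^\top Au}$, and $L=\log(eT)$. Unlabelled norms are Euclidean or operator norms. The letter $C$ denotes universal constants that may change between occurrences. In a rooted tree, $|v|$ is the depth of $v$ (the root has depth $1$), $v^-$ is its parent, and $u\le v$ means that $u$ is $v$ or an ancestor of $v$.

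## 2 Preliminaries on linear bandits

The parameter $\theta^\star\in\mathcal B$ and the non-empty compact decision sets $\mathcal X_1,\dots,\mathcal X_T\subseteq\mathcal B$ are fixed in advance. A larger bound on $\|\theta^\star\|$ is handled by rescaling the rewards. In round $t$ the agent sees $\mathcal X_t$, picks $X_t\in\mathcal X_t$ and observes $Y_t$. Its choices do not affect the noise. The regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\max_{x\in\mathcal X_t}\langle\theta^\star,x-X_t\rangle .$$
An algorithm is *deterministic* if $X_t$ is a function of $\mathcal X_1,\dots,\mathcal X_t$ and $Y_1,\dots,Y_{t-1}$. It knows $T$ and the confidence level $\delta$, but not the noise law or the future decision sets. All ties are broken by fixed rules.

Since $\mathrm{Reg}(T)\le2T$, our regret bounds are trivial unless $T\ge\max(2,p^2)$ and $\delta\ge1/T$. We assume both throughout.

The benchmark is the rate $p\sqrt T$. With i.i.d. Gaussian noise and $\mathcal X_t=\mathcal B$, every algorithm has expected regret $\Omega(p\sqrt T)$ for some $\theta^\star$ of norm $p/\sqrt{48T}$ (Lattimore and Szepesvári, 2020, Theorem 24.2). The regret on that instance never exceeds $p\sqrt T$, so it is of this order with constant probability.

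## 3 Linear bandits with stationary observation noise

We consider two assumptions. Neither asks dependencies to decay.

**Assumption 1** (Strict stationarity). The law of $(\varepsilon_{k+t})_{t\ge1}$ does not depend on $k\ge0$, and $\mathbb P(|\varepsilon_1|>x)\le2e^{-x^2/2}$ for all $x>0$.

**Assumption 2** (Covariance stationarity). $\mathbb E[\varepsilon_s\varepsilon_t]$ depends only on $|t-s|$, and $\mathbb E[\varepsilon_t^2]\le1$.

The next result adapts the lower bound of Krishnamurthy et al. (2018). It shows that equal marginals are not enough, and that a bound logarithmic in $1/\delta$ is impossible under Assumption 1.

**Proposition 1.** *Let $p=1$ and $\mathcal X_t=\{-1,1\}$. For every deterministic algorithm there is $\theta^\star\in\{-1,1\}$ such that*

1. *for some noise with all marginals uniform on $\{-1,1\}$, $\mathbb P(\mathrm{Reg}(T)\ge T)\ge1/2$;*
2. *for some noise satisfying Assumption 1, $\mathbb P(\mathrm{Reg}(T)\ge T)\ge1/(2T)$.*

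*Proof.* Let $x_1,\dots,x_T$ be the arms played when all rewards are zero, extended periodically. Choose $\theta^\star$ with $\theta^\star\sum_{t\le T}x_t\le0$. Set $\varepsilon_t=-\sigma\theta^\star x_{t+K}$, where $\sigma$ is a fair sign. Take $K=0$ for the first claim, and $K$ independent and uniform on $\{0,\dots,T-1\}$ for the second. If $\sigma=1$ and $K=0$, all rewards vanish and the regret is $\sum_t(1-\theta^\star x_t)\ge T$. ∎

Under Assumption 2, Herglotz's theorem gives a measure $\mu$ of mass at most $1$ with $\mathbb E[\varepsilon_s\varepsilon_t]=\int e^{\mathrm i\nu(t-s)}\,\mathrm d\mu(\nu)$. Hence, for non-random real $c_t$,
$$\mathbb E\Big(\sum_tc_t\varepsilon_t\Big)^2\le\sup_\nu\Big|\sum_tc_te^{\mathrm i\nu t}\Big|^2.\tag{1}$$
For well-chosen signs $c_1,\dots,c_T$ the right-hand side is $O(T)$. We need to retain this cancellation when the design depends on the data.

Algorithm 1 is the template for both assumptions. Its decisions depend on the rewards only through a short *summary*, which provides an estimate $\tilde\theta_t$. A *table*, computed from the decision sets alone, prescribes a move for each possible history of the summary. Section 4 specifies both.

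> **Algorithm 1** Stationary-Duel
>
> Set $\Lambda_0=\mathrm{Id}$ and $\hat\theta_0=\tilde\theta_0=0$. For $t=1,\dots,T$:
>
> 1. Compute a greedy arm $\bar x_t\in\arg\max_{x\in\mathcal X_t}\langle\tilde\theta_{t-1},x\rangle$, a challenger $\bar x_t+b_t\in\mathcal X_t$, and a weight $\omega_t\ge0$.
> 2. Read from row $t$ of the table an arm $X_t\in\{\bar x_t,\bar x_t+b_t\}$ and a vector $W_t\in\mathbb R^p$. Play $X_t$.
> 3. Set $\Lambda_t=\Lambda_{t-1}+\omega_tb_tb_t^\top$ and $\hat\theta_t=\Lambda_t^{-1}\sum_{s\le t}W_sY_s$, and update the summary.

Both versions of the algorithm will satisfy
$$\Lambda_T\preceq(1+T)\mathrm{Id},\qquad\omega_t\|b_t\|^2_{\Lambda_{t-1}^{-1}}\le1.\tag{2}$$
The usual elliptical potential argument then gives
$$\sum_{t=1}^T\omega_t\|b_t\|^2_{\Lambda_{t-1}^{-1}}\le2\log\det\Lambda_T\le2pL.\tag{3}$$
The resulting regret bounds are Theorems 2 and 3 in Section 5.

## 4 Constructing the confidence sequence

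We first limit the number of designs that the agent can follow. We then choose a table that works for all of them at once.

### 4.1 Compressing the rewards

The summary is a growing list of vectors $g_1,g_2,\dots$ with integer labels $y_1,y_2,\dots$. It defines
$$V=\sum_ig_ig_i^\top,\qquad\tilde\theta=V^{-1}\sum_iy_ig_i,$$
whose values at the end of round $t$ are $V_t$ and $\tilde\theta_t$. The list starts as the standard basis with zero labels. In round $t$, we repeat the following while $\Lambda_t\not\preceq2V$.

1. Append $V^{1/2}z$, where $z$ is a top unit eigenvector of $V^{-1/2}\Lambda_tV^{-1/2}$.
2. Let $2^h$ be the largest power of two dividing the new length. For each of the last $2^h$ vectors, set $y_i$ to the integer in $[-T,T]$ nearest to $\langle g_i,\hat\theta_t\rangle$.

The refresh schedule is the binary counter of Bentley and Saxe (1980). Let $m=p+\lfloor p\log_2(1+T)\rfloor$ and $\xi=\max_{0\le t\le T}\|\hat\theta_t-\theta^\star\|_{\Lambda_t}$.

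**Lemma 1.** *Under (2), the list has at most $m$ vectors, and at most $m\log_2(2m)$ labels are ever written. For all $t$,*
$$V_t\preceq\Lambda_t\preceq2V_t,\qquad\|\tilde\theta_t-\theta^\star\|^2_{\Lambda_t}\le CL(\xi^2+p).$$

A *node* of depth $t\le T$ is a sequence of $t-1$ possibly empty strings of integers in $[-T,T]$, of total length at most $m\log_2(2m)$. It represents the labels written in each earlier round. The nodes form a fixed tree. A node is determined by its depth and its list of (round, label) pairs, so the number $N$ of nodes satisfies
$$\log N\le CpL^3.\tag{4}$$

Step 1 of Algorithm 1 will use only $\mathcal X_t$, $\Lambda_{t-1}$ and the summary. Thus $\mathcal X_1,\dots,\mathcal X_t$ and a node $v$ of depth $t$ determine the current list, the quantities $\bar x_v,b_v,\omega_v$, and $\Lambda_v=\Lambda_{v^-}+\omega_vb_vb_v^\top$. At the root, $\Lambda_{v^-}$ means $\mathrm{Id}$. If the strings of $v$ do not have the lengths that the refresh rule requires, then $v$ is never visited. For such nodes we set $\bar x_v=b_v=0$ and $\omega_v=0$, and leave the list unchanged.

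### 4.2 Choosing the table without randomness

Consider an abstract game of $T$ rounds. In round $t$ an opponent, who has seen the earlier rows, reveals $\mathcal X_t$. A player then selects row $t$ from a finite set. The game involves neither rewards nor noise. We use the following standard argument (cf. Ben-David et al., 1994).

**Lemma 2.** *Suppose that a randomised player achieves a property of the completed game with positive probability against every deterministic opponent. Then a deterministic player achieves it for every sequence of decision sets.*

*Proof.* By backward induction, one of the two sides has a winning deterministic strategy. A winning strategy for the opponent would defeat every sequence of rows, and so would defeat the randomised player with probability one. ∎

In the bandit problem the decision sets are fixed in advance, so the resulting table is non-random.

### 4.3 Confidence sequence under strictly stationary noise

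Let $\rho=\sqrt{p/T}$ and $\beta=C_1L^5\sqrt{p/\delta}$, for a large universal constant $C_1$. The challenger maximises
$$\langle\tilde\theta_{t-1},x-\bar x_t\rangle+\beta\|x-\bar x_t\|_{\Lambda_{t-1}^{-1}}$$
over $x\in\mathcal X_t$. We use weights of the kind employed by He et al. (2022), namely $\omega_t=\min\{1/4,\rho/\|b_t\|_{\Lambda_{t-1}^{-1}}\}$. Since $\|b_t\|\le2$, condition (2) holds.

Row $t$ contains a sign $s_v$ for each node of depth $t$. Writing $a_v=\omega_vb_v$ and $c_v=\bar x_v+b_v/2$, the agent at node $v$ uses
$$X_t=c_v+s_vb_v/2,\qquad W_t=2s_va_v.$$
By construction,
$$\Lambda_v\succeq\Lambda_{v^-}+a_va_v^\top,\qquad\|a_v\|^2_{\Lambda_v^{-1}}\le p/T.\tag{5}$$
The largest effect that a sequence $f\in\mathbb R^T$ can have on any design is measured by
$$\Xi(f)=\max_v\Big\|\sum_{u\le v}s_ua_uf_{|u|}\Big\|_{\Lambda_v^{-1}}.$$
For a single $f$ aligned with the signs, this can be of order $\sqrt T$. Our main technical result says that no bounded sequence can be so aligned at many shifts. Write $e^{(k)}=(e_{k+1},\dots,e_{k+T})$.

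**Theorem 1** (Maximal inequality). *Fix a tree with $N$ nodes and depth $T$. Level by level, an opponent who sees the earlier signs chooses $(a_v,\Lambda_v)$ satisfying (5), and then independent fair signs $s_v$ are drawn. With probability at least $3/4$, every $2T$-periodic sequence $e$ with values in $[-1,1]$ satisfies*
$$\frac1{2T}\sum_{k=0}^{2T-1}\Xi(e^{(k)})^2\le CL^4(pL^4+\log N).$$

The proof is in Appendix A.3. It uses the following variant of the self-normalised inequality of Abbasi-Yadkori et al. (2011).

**Lemma 3.** *Let $s_1,\dots,s_n$ be independent fair signs. Let the vectors $x_i$ and the matrices $0\prec\Gamma_1\preceq\dots\preceq\Gamma_n$ be predictable. Put $S=\sum_is_ix_i$ and $\Sigma=\sum_ix_ix_i^\top$. For any $\ell>0$, with probability at least $1-e^{-\ell}$,*
$$\|S\|^2_{(\Sigma+\Gamma_n)^{-1}}\le\sum_i\|x_i\|^2_{\Gamma_i^{-1}}+2\ell.$$

**Proposition 2.** *There is a deterministic rule for the table such that, under Assumption 1,*
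$$\mathbb P\big(\|\tilde\theta_t-\theta^\star\|_{\Lambda_t}\le\beta\ \text{ for all }t\le T\big)\ge1-\delta.$$

*Proof.* First draw the signs at random. Fix a node $v$ and a point $\theta$ of a $1/2$-net of $\mathcal B$ of size at most $5^p$. Apply Lemma 3 along the path to $v$, with $x_u=a_u\langle\theta,c_u\rangle$, $\Gamma_u=\Lambda_u$ and $\ell=\log(4N5^p)$. Here $\Sigma\preceq\Lambda_v$ and $\sum_u\|x_u\|^2_{\Gamma_u^{-1}}\le p$. By a union bound, linearity in $\theta$ and (4), with probability at least $3/4$,
$$\max_v\sup_{\theta\in\mathcal B}\Big\|\sum_{u\le v}s_ua_u\langle\theta,c_u\rangle\Big\|^2_{\Lambda_v^{-1}}\le CpL^3.\tag{6}$$
By Lemma 2, a deterministic rule guarantees both (6) and the conclusion of Theorem 1. Fix this rule and the decision sets, so that $\Xi$ is a non-random function.

At the node $v$ visited in round $t$,
$$\Lambda_t(\hat\theta_t-\theta^\star)=-\theta^\star+2\sum_{u\le v}s_ua_u\big(\varepsilon_{|u|}+\langle\theta^\star,c_u\rangle\big).$$
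Hence $\xi\le1+2\,\Xi(\varepsilon^{(0)})+C\sqrt{pL^3}$, whichever nodes are visited.

Let $K=\sqrt{2\log(4T/\delta)}\le C\sqrt L$. For $t\le2T$, let $e_t$ be $\varepsilon_t/K$ clipped to $[-1,1]$, and extend $e$ periodically. By stationarity, $e^{(0)},\dots,e^{(T-1)}$ have the same law. Theorem 1 and (4) therefore give $\mathbb E\,\Xi(e^{(0)})^2\le CpL^8$. Moreover, $\varepsilon^{(0)}=Ke^{(0)}$ with probability at least $1-\delta/2$. By Markov's inequality, $\xi^2\le CpL^9/\delta$ with probability at least $1-\delta$. None of these constants depends on $\beta$, so Lemma 1 gives the claim for $C_1$ large enough. ∎

### 4.4 Estimation under covariance stationary noise

Second moments do not determine the law of a maximum such as $\Xi$. Under Assumption 2 we therefore make all nodes share the same $m$ probing sequences, to which (1) applies directly.

Let now $\rho=1/\sqrt T$ and $\gamma=\sqrt{pL^7}$, and let $J$ be the least integer with $4^J\ge\sqrt T$. In round $t$, write
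$$w(x)=\|x-\bar x_t\|_{V_{t-1}^{-1}},\qquad\hat\Delta(x)=\langle\tilde\theta_{t-1},\bar x_t-x\rangle\ge0.$$
Call $(x,j)\in\mathcal X_t\times\{0,\dots,J\}$ *admissible* if $\hat\Delta(x)\le2^j\gamma w(x)$. Choose an admissible pair maximising $2^{-j}w(x)$, and call the maximum $r_t$. Set $b_t=x-\bar x_t$ and $\omega_t=\rho2^{-j}/(8w(x))$, with $\omega_t=0$ if $b_t=0$.

Condition (2) follows by induction on $t$. First, $\omega_t\|b_t\|^2_{V_{t-1}^{-1}}=\rho r_t/8\le1$. Second, $\omega_t\|b_t\|^2\le\rho\|\Lambda_{t-1}\|^{1/2}/4$, so $\|\Lambda_t\|^{1/2}$ grows by at most $\rho/8$ per round, and $\|\Lambda_T\|\le(1+\sqrt T/8)^2\le1+T$. From (3) and $\Lambda_t\preceq2V_t$,
$$\sum_tr_t\le32pL\sqrt T.\tag{7}$$

Row $t$ contains a number $h_t\in\{0,1,2,4,\dots,2^J\}$, a vector $Z_t\in\{-1,1\}^m$, and a bit $B_v$ for each node of depth $t$. Let $G_v$ be the $p\times m$ matrix whose columns are the list at $v$, padded with zeros. Let $\Pi_v$ project $\mathbb R^m$ onto the coordinates used by that list. The agent at $v$ uses
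$$X_t=\bar x_v+B_vb_v,\qquad W_t=\rho h_tG_vZ_t.$$
With $j$, $V$ and $w=\|b_v\|_{V^{-1}}$ evaluated at $v$, define $\alpha_v=G_v^\top V^{-1}b_v/w$. This is a unit vector with $G_v\alpha_v=b_v/w$. We set $\alpha_v=0$ if $b_v=0$. Finally, let
$$d_v(\theta)=h_tZ_t\langle\theta,\bar x_v+B_vb_v\rangle-\tfrac182^{-j}\alpha_v\langle\theta,b_v\rangle.$$

**Lemma 4.** *There is a deterministic rule for the table, and there are numbers $q_v\in[0,4^{-j}]$, where $j$ is the level chosen at $v$, such that the following always hold.*

*(a) $\|\sum_{u\le v}\Pi_ud_u(\theta)\|\le C\sqrt{pT}L^3$ for all $v$ and all $\theta\in\mathcal B$.*

*(b) $\|\sum_{u\le v}(B_u-q_u)b_u\|\le C\sqrt{pT}L^3$ for all $v$.*

*(c) $\sum_th_t^2\le CTL$, and $\sup_\nu|\sum_{t\in I}h_tZ_{t,i}e^{\mathrm i\nu t}|^2\le CL\sum_{t\in I}h_t^2$ for all $i\le m$ and all intervals $I$.*

**Proposition 3.** *With this table, under Assumption 2, $\mathbb E\max_t\|\tilde\theta_t-\theta^\star\|^2_{\Lambda_t}\le C\gamma^2$.*

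*Proof.* Let $H_i=\max_I|\sum_{t\in I}h_tZ_{t,i}\varepsilon_t|$, the maximum being over intervals. We use the Rademacher–Menshov decomposition. Every interval is a disjoint union of at most $CL$ dyadic intervals, and every $t$ lies in at most $CL$ dyadic intervals. By Cauchy–Schwarz, (1) and (c),
$$\mathbb EH_i^2\le CL\sum_{I\text{ dyadic}}CL\sum_{t\in I}h_t^2\le CTL^4.$$
Lists only grow, so $G_u=G_v\Pi_u$ for $u\le v$. At the node $v$ visited in round $t$, this gives
$$\Lambda_t(\hat\theta_t-\theta^\star)=-\theta^\star+\rho G_v\sum_{u\le v}\Pi_u\big(d_u(\theta^\star)+h_{|u|}Z_{|u|}\varepsilon_{|u|}\big).$$
Coordinate $i$ of the noise sum runs over an interval of rounds, so it is bounded by $H_i$. Since $G_vG_v^\top\preceq\Lambda_t$, part (a) yields
$$\xi\le1+C\sqrt pL^3+\rho\Big(\sum_{i\le m}H_i^2\Big)^{1/2}.$$
Thus $\mathbb E\xi^2\le CpL^6$, and Lemma 1 concludes. ∎

## 5 Regret bounds for Stationary-Duel

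Throughout this section, $x_t^\star$ is an optimal arm in $\mathcal X_t$.

### 5.1 Strictly stationary noise

Work on the event of Proposition 2, and let $w_t=\|b_t\|_{\Lambda_{t-1}^{-1}}$. By the choice of the challenger,
$$\langle\theta^\star,x_t^\star-\bar x_t\rangle\le\langle\tilde\theta_{t-1},b_t\rangle+\beta w_t\le\beta w_t.$$
Also $\langle\theta^\star,b_t\rangle\ge\langle\tilde\theta_{t-1},b_t\rangle-\beta w_t$, so the challenger has regret at most $2\beta w_t$. The definition of $\omega_t$ gives $w_t\le4\rho+\omega_tw_t^2/\rho$, with $\rho=\sqrt{p/T}$. By (3),
$$\mathrm{Reg}(T)\le2\beta(4\rho T+2pL/\rho)\le12\beta L\sqrt{pT}.$$
We have proved the following.

**Theorem 2.** *For every $p,T,\delta$ there is a deterministic algorithm such that, for every $\theta^\star\in\mathcal B$, every sequence of decision sets and every noise satisfying Assumption 1, with probability at least $1-\delta$,*
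$$\mathrm{Reg}(T)\le Cp\sqrt{T/\delta}\,\log^6(eT).$$

None of the three exponents can be lowered on its own. For $p$ and $T$ this follows from the i.i.d. lower bound in Section 2. For $1/\delta$, take $\delta=1/(4T)$ in Proposition 1: any valid bound must then be at least $T=\frac12\sqrt{T/\delta}$.

### 5.2 Covariance stationary noise

Let $\zeta=\max\{\gamma,\max_t\|\tilde\theta_t-\theta^\star\|_{V_t}\}$, so that $\mathbb E\zeta^2\le C\gamma^2$ by Proposition 3. We bound the regret pathwise in terms of $\zeta^2$. If $\zeta>2^J\gamma$, then $\mathrm{Reg}(T)\le2T\le2\sqrt T\zeta^2/\gamma^2$.

Otherwise, let $j^\star\ge0$ be the least integer with $2^{j^\star}\gamma\ge\zeta$. Since
$$0\le\langle\theta^\star,x_t^\star-\bar x_t\rangle\le\zeta w(x_t^\star)-\hat\Delta(x_t^\star),$$
the pair $(x_t^\star,j^\star)$ is admissible. Hence the greedy arm has regret at most $\zeta2^{j^\star}r_t\le2\zeta^2r_t/\gamma$. For the selected pair $(x,j)$, the extra cost of playing the challenger is
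$$-\langle\theta^\star,b_t\rangle\le(2^j\gamma+\zeta)w(x)\le2\cdot4^j\zeta r_t.$$
Lemma 4(b) lets us replace the bits $B_v$ by $q_v\le4^{-j}$. Therefore
$$\mathrm{Reg}(T)\le\frac{4\zeta^2}{\gamma}\sum_tr_t+C\sqrt{pT}L^3.$$
Using (7), adding the two cases and taking expectations gives the next result.

**Theorem 3.** *For every $p,T$ there is a deterministic algorithm such that, for every $\theta^\star\in\mathcal B$, every sequence of decision sets and every noise satisfying Assumption 2,*
$$\mathbb E\,\mathrm{Reg}(T)\le Cp^{3/2}\sqrt T\log^{9/2}(eT).$$

### 5.3 A fixed decision set

If the decision set does not change, the agent can reserve time slots for its comparisons in advance. The explicit Rudin–Shapiro signs then replace the table, and the extra factor $\sqrt p$ disappears. Appendix A.5 gives the algorithm and its analysis.

**Theorem 4.** *Suppose that $\mathcal X_t=\mathcal X$ for all $t$, with $\mathcal X$ finite. There is a deterministic algorithm, running in time polynomial in $p$, $|\mathcal X|$ and $T$, such that under Assumption 2,*
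$$\mathbb E\,\mathrm{Reg}(T)\le Cp\sqrt{T\log(eT)}.$$

## 6 Conclusion

Stationarity of the noise can replace both mixing and randomisation in linear bandits. Several questions remain.

For changing decision sets, we obtain the optimal dependence on $p$ only under strict stationarity and at fixed confidence. We do not know whether $\widetilde O(p\sqrt T)$ is attainable in expectation under either assumption. Proposition 1 also leaves open the best dependence on $\delta$ when $\delta\gg1/T$.

Theorems 2 and 3 are information-theoretic, since their tables come from backward induction in a very large game. An efficient construction would be valuable. Finally, like Abélès et al. (2025), we assume that the decision sets do not depend on the noise. This is what makes the table non-random in our proofs.

## A Technical appendices

### A.1 Proof of Lemma 1

Suppose that $V\preceq\Lambda_t$. Appending a vector changes $V$ to $V^{1/2}(\mathrm{Id}+zz^\top)V^{1/2}$. This is still at most $\Lambda_t$, because the eigenvalue of $z$ exceeds $2$. It also doubles $\det V$. This proves the matrix inequalities and, by (2), the bound $m$ on the length. A refresh of size $2^h$ occurs at most $m/2^h$ times, which bounds the number of labels written.

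Let the list have length $k$. Let $0=k_0<k_1<\dots<k_n=k$ be the partial sums of the binary expansion of $k$, starting from the largest term. The labels in $(k_{j-1},k_j]$ were last written when $g_{k_j}$ was appended, say in round $s$. Here we regard the initial basis as appended in round $0$. Since $|\langle g_i,\theta^\star\rangle|\le\sqrt{1+T}\le T$, these labels satisfy
$$|y_i-\langle g_i,\theta^\star\rangle|\le|\langle g_i,\hat\theta_s-\theta^\star\rangle|+\tfrac12.$$
The sum of $g_ig_i^\top$ over this block is at most $\Lambda_s$, and there are at most $\log_2(2m)$ blocks. As $\tilde\theta_t$ is the least-squares fit to the labels,
$$\|\tilde\theta_t-\theta^\star\|^2_{V_t}\le\sum_i(y_i-\langle g_i,\theta^\star\rangle)^2\le2\xi^2\log_2(2m)+m/2.$$
The claim follows from $\Lambda_t\preceq2V_t$ and $m\le CpL$. ∎

### A.2 Proof of Lemma 3

Let $S_i$ and $\Sigma_i$ be the partial sums. Put $A=\Sigma_{i-1}+\Gamma_i$, $q=\|x_i\|^2_{A^{-1}}$ and $c=x_i^\top A^{-1}S_{i-1}$. By the Sherman–Morrison formula,
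$$\|S_i\|^2_{(\Sigma_i+\Gamma_i)^{-1}}=\|S_{i-1}\|^2_{A^{-1}}+\frac{q+2s_ic-c^2}{1+q}.$$
We have $\cosh(c/(1+q))\le\exp(c^2/(2(1+q)))$, $q\le\|x_i\|^2_{\Gamma_i^{-1}}$ and $A\succeq\Sigma_{i-1}+\Gamma_{i-1}$. Therefore
$$\exp\Big(\tfrac12\|S_i\|^2_{(\Sigma_i+\Gamma_i)^{-1}}-\tfrac12\sum_{j\le i}\|x_j\|^2_{\Gamma_j^{-1}}\Big)$$
is a supermartingale started at $1$. Markov's inequality concludes. ∎

### A.3 Proof of Theorem 1

Let $n=2T$. Identify periodic sequences with functions on $\mathbb Z_n$, and let $\hat f$ be the unnormalised discrete Fourier transform. Define the seminorm
$$\Phi(f)=\Big(\frac1n\sum_{k\in\mathbb Z_n}\Xi(f^{(k)})^2\Big)^{1/2}.$$
Since $\sum_{u\le v}a_ua_u^\top\preceq\Lambda_v$, Cauchy–Schwarz gives $\Xi(f^{(k)})\le\|f^{(k)}\|$.

**Step 1: decomposing the sequence.** We use the approximation argument of Trevisan et al. (2009). Fix $j\ge0$ and start from $\tilde e=0$. Consider the $4n$ functions $\chi(t)=\pm\cos(2\pi\nu t/n)$ and $\pm\sin(2\pi\nu t/n)$, for $\nu\in\mathbb Z_n$. While some $\chi$ has $\langle e-\tilde e,\chi\rangle>n2^{-j}$, replace $\tilde e$ by $\tilde e+2^{-j}\chi$, clipped to $[-1,1]$.

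Each step decreases $\|e-\tilde e\|^2$ by more than $n4^{-j}$, so there are fewer than $4^j$ steps. As $e$ varies, the output $\tilde e_j$ therefore takes at most $(4n+1)^{4^j}$ values. It satisfies $\|\widehat{e-\tilde e_j}\|_\infty\le\sqrt2\,n2^{-j}$.

We have $\tilde e_0=0$. For $j=\lceil\log_2n\rceil$, Parseval's identity gives $\Phi(e-\tilde e_j)\le\|e-\tilde e_j\|\le\sqrt2$. For $1\le j\le\lceil\log_2n\rceil$, put $D=4^j\le4n^2$. The difference $f=\tilde e_j-\tilde e_{j-1}$ belongs to a non-random family $\mathcal H_D$, where
$$\log|\mathcal H_D|\le CDL,\qquad\|f\|_\infty\le2,\qquad\|\hat f\|^2_\infty\le18n^2/D.$$
By the triangle inequality, it suffices to show that, with probability at least $3/4$,
$$\Phi(f)^2\le CL^2(pL^4+\log N)\quad\text{for all such }D\text{ and all }f\in\mathcal H_D.\tag{8}$$

**Step 2: sampling the shifts.** Fix $f\in\mathcal H_D$. Call $(k_1,\dots,k_D)\in\mathbb Z_n^D$ *good* if
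$$\Big\|\sum_i\lambda_if^{(k_i)}\Big\|^2\le300\,TL\sum_i\lambda_i^2\qquad\text{for all }\lambda\in\mathbb R^D.\tag{9}$$
We use the matrix Chernoff inequality (Tropp, 2012). Consider independent positive semi-definite $T\times T$ matrices of norm at most $R$, whose sum has a mean of norm at most $\mu$. For $x\ge e\mu$, the sum has norm at least $x$ with probability at most $T(e\mu/x)^{x/R}$.

For uniform $k$, we have $\|f^{(k)}\|^2\le4T$ and
$$\mathbb E\,f^{(k)}f^{(k)\top}\preceq n^{-1}\|\hat f\|_\infty^2\,\mathrm{Id}\preceq(36T/D)\,\mathrm{Id}.$$
Taking $R=4T$ and $\mu=36T$, a uniformly random tuple is good with probability at least $1-1/T$. Since $\Xi(f^{(k)})^2\le4T$, averaging over tuples gives
$$\Phi(f)^2\le4+\max_{\text{good tuples}}\frac1D\sum_{i=1}^D\Xi(f^{(k_i)})^2.\tag{10}$$

**Step 3: splitting paths by multiplicity.** Fix a good tuple and arbitrary nodes $v_1,\dots,v_D$. For a node $u$, let $\mathcal G_u=\{i:u\le v_i\}$. For $M\in\{1,2,4,\dots,D\}$, define
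$$U=\{u:M\le|\mathcal G_u|<2M\},\qquad P_i=\{u\in U:u\le v_i\}.$$
The size of $\mathcal G_u$ is non-increasing along paths, so $P_i$ is a possibly empty segment. As $M$ varies, these segments partition the path to $v_i$.

Incomparable nodes have disjoint sets $\mathcal G_u$. Hence $U$ has at most $D/M$ topmost nodes. The nodes of $U$ below any one of them form a path, since two incomparable ones would force its set to have size at least $2M$.

The system $(P_1,\dots,P_D)$ is thus specified by the endpoints of at most $D/M$ paths and, for each non-empty $P_i$, a path index and two depths. For given $D$ and $M$, at most $N^{D/M}(1+DT^2)^D$ systems can arise.

**Step 4: bounding the covariance.** Fix $f$, a good tuple and a system. For $u\in U$, let $x_u\in(\mathbb R^p)^D$ have $i$-th block $\mathbf 1\{u\in P_i\}f_{k_i+|u|}a_u$. Put
$$S=(S_1,\dots,S_D)=\sum_{u\in U}s_ux_u,\qquad\Sigma=\sum_{u\in U}x_ux_u^\top.$$
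Let $A_{i,t}$ be the matrix $\Lambda_u$ at the deepest $u\in P_i$ with $|u|\le t$, or $\mathrm{Id}$ if there is none. Let $A_i=A_{i,T}$, so that $A_i\preceq\Lambda_{v_i}$. We claim that, for a universal $C_0$,
$$\Sigma\preceq\kappa\,\mathrm{diag}(A_1,\dots,A_D),\qquad\kappa=\min\{8M,\,C_0pL^3\}.\tag{11}$$

Fix $z=(z_1,\dots,z_D)$. Cauchy–Schwarz, $|\mathcal G_u|<2M$ and (5) give the first bound:
$$\sum_{u\in U}\langle z,x_u\rangle^2\le8M\sum_i\sum_{u\in P_i}\langle z_i,a_u\rangle^2\le8M\sum_i\|z_i\|^2_{A_i}.$$

For the second bound, order the indices $i$ by the position of $v_i$ in a depth-first traversal. Each $\mathcal G_u$ is then an interval, and so a disjoint union of at most $CL$ dyadic intervals of $\{1,\dots,D\}$. Therefore
$$\sum_{u\in U}\langle z,x_u\rangle^2\le CL\sum_{I\text{ dyadic}}\ \sum_{u\in U:\,I\subseteq\mathcal G_u}\Big\langle a_u,\sum_{i\in I}f_{k_i+|u|}z_i\Big\rangle^2.$$
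For fixed $I$, the nodes in the inner sum lie in $P_i$ for every $i\in I$. They thus have distinct depths. If $A$ is the matrix at the deepest of them, then $\Lambda_u\preceq A\preceq A_i$ for all these $u$ and all $i\in I$. Use (5), and then apply (9) to each coordinate of the vectors $A^{1/2}z_i$. The inner sum is at most
$$\frac pT\sum_{t=1}^T\Big\|\sum_{i\in I}f_{k_i+t}z_i\Big\|_A^2\le300\,pL\sum_{i\in I}\|z_i\|^2_{A_i}.$$
Each $i$ belongs to at most $CL$ dyadic intervals, which proves (11).

**Step 5: the union bound.** List $U$ in order of depth, and apply Lemma 3 with $\Gamma_u=\kappa\,\mathrm{diag}(A_{1,|u|},\dots,A_{D,|u|})$. These matrices are non-decreasing. Both they and the $x_u$ are predictable, since the opponent fixes each level before its signs are drawn. By (5), $\sum_u\|x_u\|^2_{\Gamma_u^{-1}}\le4pD/\kappa$. Together with (11), this gives, with probability at least $1-e^{-\ell}$,
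$$\sum_i\|S_i\|^2_{A_i^{-1}}\le8pD+4\kappa\ell.$$
Take $\ell=(D/M)\log N+CDL$. For $C$ large enough, with probability at least $3/4$ the bound holds for all $D$, $M$, $f\in\mathcal H_D$, good tuples and systems at once. We use $\kappa\le8M$ on the first term of $\ell$, and $\kappa\le C_0pL^3$ on the second, to obtain
$$\sum_i\|S_i\|^2_{\Lambda_{v_i}^{-1}}\le CD(pL^4+\log N).$$
Now choose $v_i$ to attain $\Xi(f^{(k_i)})$. Summing over the at most $CL$ values of $M$ by the triangle inequality,
$$\frac1D\sum_i\Xi(f^{(k_i)})^2\le CL^2(pL^4+\log N).$$
With (10), this proves (8). ∎

### A.4 Proof of Lemma 4

By Lemma 2, it suffices to give a randomised player for which each of (a), (b) and (c) has probability at least $3/4$.

Draw $Z_t$ uniformly. Independently, set $h_t=2^j$ with probability $4^{-j}/2$ for $0\le j\le J$, and $h_t=0$ otherwise. Then $\mathbb Eh_t^2=(J+1)/2\le CL$.

The vectors $\mathbb E[\psi(Z)Z]$, for $\psi:\{-1,1\}^m\to[-1,1]$, form a compact convex set. Its support function is $\mathbb E|\langle z,Z\rangle|$, which is at least $\|z\|/2$ by Khintchine's inequality. So there is $\psi_v$ with $\mathbb E[\psi_v(Z)Z]=\alpha_v/2$. Given $(h_t,Z_t)$, set $B_v=1$ with probability $\mathbf 1\{h_t=2^j\}(1+\psi_v(Z_t))/2$, where $j$ is the level chosen at $v$. Conditionally on the earlier rows,
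$$q_v:=\mathbb EB_v\le4^{-j},\qquad\mathbb E[h_tZ_t]=0,\qquad\mathbb E[h_tZ_tB_v]=\tfrac182^{-j}\alpha_v.$$
In particular, $d_v(\theta)$ is conditionally centred.

*(a)* Fix a unit vector $z\in\mathbb R^m$ and $\theta\in\mathcal B$. Let $F=h_t\langle\Pi_vz,Z_t\rangle\langle\theta,\bar x_v+B_vb_v\rangle$, so that $\langle z,\Pi_vd_v(\theta)\rangle=F-\mathbb EF$. Put $\lambda=\frac12\sqrt{p/T}$. Since $p^2\le T$, we have $\lambda\le\frac12T^{-1/4}\le2^{-J}$. Thus $\lambda|F|\le|\langle\Pi_vz,Z_t\rangle|$, and this inner product is $1$-sub-Gaussian and independent of $h_t$. Conditionally on the earlier rows,
$$\mathbb Ee^{\lambda F}\le1+\lambda\mathbb EF+\tfrac{\lambda^2}2\mathbb E\big[F^2e^{\lambda|F|}\big]\le\exp(\lambda\mathbb EF+C\lambda^2L).$$
The sum of $F-\mathbb EF$ along a fixed path therefore exceeds $C\lambda TL+\ell/\lambda$ with probability at most $e^{-\ell}$. Take a union bound over nodes and over $1/4$-nets for $z$ and $\theta$, with $\ell=\log(4N9^{m+p})\le CpL^3$. Bilinearity in $(z,\theta)$ gives (a).

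*(b)* The increments are conditionally centred and have norm at most $2$. Azuma's inequality, with a union bound over nodes and a $1/2$-net of directions, gives the bound $C\sqrt{T(p+\log N)}$.

*(c)* The first claim holds with probability at least $7/8$ by Markov's inequality. The second is the Salem–Zygmund argument. By Bernstein's inequality for trigonometric polynomials, the supremum of the modulus is at most twice its maximum over $\lceil4\pi T\rceil$ equally spaced frequencies. Condition on $(h_t)$, and apply Hoeffding's inequality to the real and imaginary parts. A union bound over at most $CmT^3$ choices of coordinate, interval and frequency gives the claim with probability at least $7/8$. ∎

### A.5 Proof of Theorem 4

We use two known facts.

- The Rudin–Shapiro signs $\varrho_t$ satisfy $\sup_\nu|\sum_{t\le n}\varrho_te^{\mathrm i\nu t}|^2\le2n$ whenever $n$ is a power of two (Rudin, 1959).
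- From any finite subset of $\mathbb R^p$, one can select at most $3p$ vectors, deterministically and in polynomial time, such that every vector of the set is a combination of them with coefficients of Euclidean norm at most $1$ (Bhaskara et al., 2023). Such a selection is called a *volumetric spanner*.

Let $(s_t)=(\varrho_1,-\varrho_1,\varrho_2,-\varrho_2,\dots)$. For each power of two $n\ge2$, its first $n$ terms sum to zero, and $\sup_\nu|\sum_{t\le n}s_te^{\mathrm i\nu t}|^2\le4n$.

**The algorithm.** Put $\theta_0=0$ and $\eta_i=\sqrt{pL/2^i}$. Phase $i\ge1$ consists of $3p$ slots of $2^i$ rounds each. Let $\bar x$ be greedy for $\theta_{i-1}$, and let $\hat\Delta(x)=\langle\theta_{i-1},\bar x-x\rangle$. As in inverse-gap weighting, let $n(x)$ be the least power of two that is at least
$$\max\{2,\ 2^i\eta_i/(\eta_i+\hat\Delta(x))\}.$$
Choose $x_1,\dots,x_{3p}$, with repetitions if necessary, that give a spanner of the vectors $b(x)=\sqrt{n(x)}(x-\bar x)$.

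In the $t$-th round of slot $j$, play $x_j$ if $t\le n(x_j)$ and $s_t=1$. Otherwise play $\bar x$. Indexing rounds within the slot,
$$\frac2{\sqrt{n(x_j)}}\sum_{t\le n(x_j)}s_tY_t=\langle\theta^\star,b(x_j)\rangle+e_j,\qquad e_j=\frac2{\sqrt{n(x_j)}}\sum_{t\le n(x_j)}s_t\varepsilon_t.$$
Let $\theta_i$ be a least-squares fit to these $3p$ observations.

**Estimation error.** The slots have non-random positions, and $n(x_j)$ has $i\le CL$ possible values. Summing (1) over these values gives $\mathbb Ee_j^2\le16i$, so $\mathbb E\|e\|^2\le CpL$. The spanner property gives $|\langle\theta_i-\theta^\star,b(x)\rangle|\le\|e\|$ for every $x$. Hence
$$|\langle\theta_i-\theta^\star,x-\bar x\rangle|\le\frac{\|e\|}{\sqrt{n(x)}}\le\frac{\eta_i+\hat\Delta(x)}8+\frac{2\|e\|^2}{2^i\eta_i}.\tag{12}$$
Let $x^\star$ be optimal, let $\Delta(x)=\langle\theta^\star,x^\star-x\rangle$, and define
$$u_i=\max_{x\in\mathcal X}\big\{|\langle\theta_i-\theta^\star,x-x^\star\rangle|-\Delta(x)/2\big\}\ge0.$$
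In phase $i$ we have $0\le\langle\theta_{i-1},\bar x-x^\star\rangle\le u_{i-1}$, and so
$$\Delta(x)/2-u_{i-1}\le\hat\Delta(x)\le\tfrac32\Delta(x)+2u_{i-1}.\tag{13}$$
Applying (12) to $x$ and to $x^\star$ yields
$$u_i\le\frac{u_{i-1}}2+\frac{\eta_i}4+\frac{4\|e\|^2}{2^i\eta_i}.$$
The last term has expectation at most $C\eta_i$. Since $u_0\le2\eta_0$ and $\eta_{i-1}=\sqrt2\,\eta_i$, induction gives $\mathbb Eu_i\le C\eta_i$.

**Regret.** By (13), $\Delta(x)\le\min\{2,\,2\hat\Delta(x)+2u_{i-1}\}$. Also $n(x)\le2+2^{i+1}\eta_i/(\eta_i+\hat\Delta(x))$. The regret in slot $j$ is therefore at most
$$2^i\Delta(\bar x)+n(x_j)\Delta(x_j)\le4+C2^i(\eta_i+u_{i-1}).$$
Phase $i$ thus has expected regret at most $Cp2^i\eta_i=Cp\sqrt{p2^iL}$. The last phase has $p2^i\le CT$, and summing the geometric series concludes the proof. ∎
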